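\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{\textbf{Remark}}

\begin{document}

\title{\LARGE \bf Minimal Structural Perturbations for Network Controllability: Short Proofs of NP-Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network can gain or lose structural controllability when links are inserted, links are cut, or actuators fail. Zhang and Zhou showed that finding the cheapest perturbation of each kind is NP-hard. They used three separate reductions, two of which rely on earlier hardness theorems about matchings and structured matrices. This paper gives shorter, self-contained proofs of all three results. We show that: i) link insertion from a given candidate set is NP-hard with unit costs and a prescribed input topology; ii) link deletion is NP-hard with unit costs, whether all links or only input links are removable; iii) actuator deletion is strongly NP-hard with unit costs and with each input actuating one state, where a state may have several inputs. Results ii) and iii) come from one acyclic network and one counting argument. The proofs use only the Kalman rank test, Hall's theorem, and the NP-completeness of the clique and Hamiltonian path problems.
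\end{abstract}

\section{Introduction}

Structural controllability \cite{Lin,SP} describes whether a linear network can be controlled when only the positions of its links are known. It can be tested in polynomial time. The fewest states that must be actuated to achieve it can also be found in polynomial time \cite{PKA}, although the corresponding numerical problem is NP-hard \cite{Ols}. Two further questions concern changes to a given network: 1) how cheaply can an uncontrollable network be repaired with links from a given list? 2) how cheaply can a controllable network be disabled by removing links or actuators?

Zhang and Zhou \cite{ZZ} proved that the three resulting problems are NP-hard. For link insertion, they reduce from the Hamiltonian path problem by splitting vertices and analyzing spanning cacti. For link deletion, they invoke the hardness of the $1$-blocker and matching preclusion problems in bipartite graphs \cite{Blockers,Dourado} (see also \cite{Lacroix}), and then compare a minimum blocker with a minimum cut. For actuator deletion, they invoke a clique reduction for the girth of a structured matrix \cite{McC}, and embed that matrix in a square one with nonuniform actuator costs. Zhang, Xia and Liu \cite[Theorem 4]{ZXL} later obtained unit costs for the dual problem of sensor deletion, again through the girth reduction. For both deletion problems, the combinatorial core of the proof thus lies in a cited theorem.

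In this paper, we prove the three hardness results directly. Specifically, we show that: i) link insertion from a candidate set is NP-hard with unit costs and one prescribed input link; ii) link deletion is NP-hard on acyclic networks with unit costs, whether all links or only input links are removable; iii) actuator deletion is strongly NP-hard on acyclic networks with unit costs and inputs that each actuate one state, several inputs per state being allowed. These statements contain Theorems 1, 3 and 5 and Corollaries 1 and 2 of \cite{ZZ}. The approximation results of \cite{ZZ} are not revisited.

Several ingredients are borrowed. The use of Hamiltonian paths for i) is due to \cite{ZZ}, and we only shorten that argument. Encoding a $k$-clique as $\binom{k}{2}$ edges with too few neighbors, after adding common neighbors as padding, is the girth reduction in \cite{McC}, usually attributed to Stockmeyer. A short version of it appears in \cite[Lemma 2]{Gaspers}. Giving each edge a private removable link, with budget $\binom{k}{2}$, comes from the work on blockers and matching interdiction \cite{Blockers,Zen}. The reduction in \cite{Zen} is the closest to ours. It protects every incidence link by a complete bipartite gadget, and it needs a separate lemma on alternating paths.

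The simplification here is that the incidence links can be left unprotected. We examine a smallest set violating Hall's condition, and a single count shows that an attack within the budget cannot afford to cut any of them. Neither the gadgets nor the alternating paths are then needed. Since our network is acyclic, no minimum cut has to be considered. Since each of its inputs has only one link, the same network settles actuator deletion.

Section II fixes the notation and states the problems. Sections III, IV and V treat link insertion, link deletion and actuator deletion in turn, and Section VI concludes.

\section{Preliminaries and Problem Formulation}

\subsection{Facts from Graph Theory}

We reserve the word \emph{edge} for simple undirected graphs $G=(V,E)$, and the word \emph{link} for the arcs of a system. A digraph is acyclic if it has no directed cycle, where a self-loop counts as a cycle.

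Two problems are taken as NP-complete \cite[GT19, GT39]{GJ}. The \emph{clique problem} asks, given $G$ and $k\le |V|$, whether $G$ has $k$ pairwise adjacent vertices. We may assume $k\ge 6$, as smaller values can be handled by enumeration. The \emph{Hamiltonian path problem} asks whether $G$ has a path through all its vertices without repetition.

We also use Hall's theorem \cite{Hall}: a finite family of finite sets has distinct representatives if and only if, for every $r$, any $r$ of the sets together contain at least $r$ elements.

\subsection{Structural Controllability}

Let $\bar A\in\{0,1\}^{n\times n}$ and $\bar B\in\{0,1\}^{n\times q}$ mark the free parameters of the system
\[
x(t+1)=Ax(t)+Bu(t),
\]
whose other entries are zero. The system digraph has a set $\mathcal X$ of $n$ states and a set $\mathcal U$ of $q$ inputs. It has a \emph{state link} $(x_j,x_i)$ when $\bar A_{ij}=1$, and an \emph{input link} $(u_j,x_i)$ when $\bar B_{ij}=1$. A realization assigns a real weight to each link. The system is \emph{structurally controllable} if some realization passes the Kalman rank test, that is, if
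\[
K=[B,\ AB,\ \ldots,\ A^{n-1}B]
\]
has rank $n$. Requiring nonzero weights gives the same notion, because full rank survives small perturbations.

For $S\subseteq\mathcal X$, let $N(S)$ be the set of states and inputs that have a link into $S$. The set $S$ is a \emph{dilation} if $|N(S)|<|S|$. By Hall's theorem, there is no dilation if and only if the states $x$ have distinct representatives $\mu(x)\in N(\{x\})$. A state is \emph{input-reachable} if some path leads to it from an input.

We need only the following easy part of the classical criterion of \cite{Lin,SP}, and we include its proof.

\begin{lemma}\label{lem:test}
a) In a structurally controllable system, every state is input-reachable and there is no dilation. b) An acyclic system with no dilation is structurally controllable.
\end{lemma}

\textbf{Proof:} a) Take a realization with $\operatorname{rank}K=n$. A state that is not input-reachable would give a zero row of $K$. Moreover, the columns of $K$ lie in the column space of $[A,B]$, so the rows of $[A,B]$ are independent. The rows indexed by $S$ vanish outside the columns indexed by $N(S)$. Hence $|N(S)|\ge|S|$.

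b) Give weight $1$ to the links $(\mu(x),x)$ and weight $0$ to the others. Then $[A,B]$ has rank $n$, so $\mathbb R^n=\operatorname{im}B+A\mathbb R^n$. Iterating gives $\mathbb R^n=\operatorname{im}K+A^n\mathbb R^n$, and $A^n=0$ by acyclicity. \hfill$\blacksquare$

\subsection{Problem Statements}

The following problems are those of \cite{ZZ}. All costs are nonnegative, and the cost of a set is the sum of the costs of its elements.

\textbf{Problem 1.} (Link insertion) Given a structurally uncontrollable system and a set of candidate links, find a cheapest set of candidates whose insertion yields structural controllability.

\textbf{Problem 2.} (Link deletion) Given a structurally controllable system, find a cheapest set of links whose removal destroys structural controllability.

\textbf{Problem 3.} (Actuator deletion) Given a structurally controllable system, find a cheapest set of inputs whose removal destroys structural controllability.

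A problem is \emph{strongly} NP-hard if it remains NP-hard when its numerical data are integers bounded by a polynomial in the instance size.

\section{The Link Insertion Problem}

\begin{theorem}\label{thm:ins}
Problem 1 is NP-hard, even on feasible instances where the input topology is one prescribed link and all candidates are state links of unit cost.
\end{theorem}

\textbf{Proof:} Let $G=(V,E)$ have $m\ge1$ vertices. Take the states $V\cup\{s\}$, one input $u$, and the single existing link $(u,s)$. This system is structurally uncontrollable. The candidates are $(s,v)$ and $(v,v)$ for every $v\in V$, together with both orientations of every edge of $G$.

The instance is feasible. Indeed, give weight $1$ to $(u,s)$ and all links $(s,v)$, and give distinct weights to the self-loops. Then $K$ is block diagonal, with the blocks $1$ and a nonsingular Vandermonde matrix.

We claim that $m$ insertions suffice if and only if $G$ has a Hamiltonian path. If $v_1,\ldots,v_m$ is such a path, then $m$ insertions produce $u\to s\to v_1\to\cdots\to v_m$. With unit weights, $K$ is a permutation matrix.

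Conversely, suppose that at most $m$ insertions yield structural controllability. The system has at most $m+1$ links, while $|N(\mathcal X)|\ge m+1$ by Lemma \ref{lem:test}a). So no two links leave the same vertex. The states reachable from $u$ therefore lie on a single path, which by Lemma \ref{lem:test}a) contains every state. Removing $u$ and $s$ from it leaves a Hamiltonian path of $G$. \hfill$\blacksquare$

\begin{remark}
Every solution uses $(u,s)$. This link may therefore also be listed as a candidate, of cost $0$ or $1$, with threshold $m$ or $m+1$ respectively. This covers the alternative formulations in Theorem 1 and Corollary 1 of \cite{ZZ}.
\end{remark}

\section{The Link Deletion Problem}

\begin{theorem}\label{thm:del}
Problem 2 is NP-hard for acyclic systems with unit link costs. The same holds when only input links may be removed.
\end{theorem}

We first describe the network, which is used again in Section V. Let $G=(V,E)$ and $k\ge6$ be an instance of the clique problem, and put $b=\binom{k}{2}$. The system $\Sigma$ has one state for each vertex of $G$, one state for each edge of $G$, and two further sets of states $P$ and $Q$ with
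\[
|P|=2b,\qquad |Q|=b+k+1.
\]
Its links are listed below. A \emph{private input} of a state is an input linked to that state and to no other.

\begin{center}
\begin{tabular}{c|l|c}
State in & Receives state links from & Private inputs\\ \hline
$V\cup P$ & none & $b+1$\\
$E$ & its two endpoints and all of $P$ & $1$\\
$Q$ & all of $P$ & $0$
\end{tabular}
\end{center}

The system $\Sigma$ is acyclic and can be built in polynomial time. Since $k+1\le b$, the states of $Q$ have distinct representatives in $P$, and every other state can be represented by a private input. So $\Sigma$ is structurally controllable by Lemma \ref{lem:test}b).

\begin{lemma}\label{lem:main}
The following are equivalent:
\begin{itemize}
\item[i)] $G$ has a $k$-clique;
\item[ii)] $\Sigma$ can be made structurally uncontrollable by deleting at most $b$ input links;
\item[iii)] $\Sigma$ can be made structurally uncontrollable by deleting at most $b$ links of any kind.
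\end{itemize}
\end{lemma}

\textbf{Proof:} In this proof, $N(\cdot)$ refers to the system after the deletion.

i)$\Rightarrow$ii). Let $T$ be a $k$-clique and $F$ the set of its $b$ edges. Delete the input links of the states in $F$. The set $F\cup Q$ has $2b+k+1$ elements, while $N(F\cup Q)=T\cup P$ has $2b+k$. So there is a dilation, and Lemma \ref{lem:test}a) applies.

ii)$\Rightarrow$iii) is immediate.

iii)$\Rightarrow$i). The damaged system is acyclic, so it has a dilation by Lemma \ref{lem:test}b). Let $S$ be a smallest dilation, and put
\[
F=S\cap E,\qquad T=N(S)\cap V,\qquad j=k-|T|.
\]

\emph{No state of $S$ keeps an input link.} Otherwise, dropping that state from $S$ would also drop its private input from $N(S)$, leaving a smaller dilation. As only $b$ deletions are allowed, it follows that $S\subseteq E\cup Q$. Also, every state of $F$ has lost its input link.

\emph{All of $P$ lies in $N(S)$.} A state of $S$ keeps at least $b$ of its $2b$ links from $P$, so $|S|>|N(S)|\ge b$. Each state of $P$ thus had more than $b$ links into $S$, and it keeps one of them.

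These two facts give
\[
2b+|T|\le|N(S)|<|S|\le|F|+b+k+1,
\]
that is, $|F|\ge b-j$. The input links of $F$ therefore use at least $b-j$ of the $b$ deletions. So $j\ge0$, and at most $j$ state links were deleted.

If an edge of $F$ has an endpoint outside $T$, then the link from that endpoint to the edge was deleted. Hence at least $|F|-j\ge b-2j$ edges of $F$ have both endpoints in $T$. Let $e(T)$ be the number of edges of $G$ inside $T$. Since $k\ge6$,
\[
b-2j\le e(T)\le\binom{|T|}{2}=b-\frac{j(k+|T|-1)}{2}\le b-\frac{5j}{2}.
\]
This forces $j=0$ and $e(T)=b$, so $T$ is a $k$-clique. \hfill$\blacksquare$

\textbf{Proof of Theorem \ref{thm:del}:} Give every link of $\Sigma$ unit cost. By Lemma \ref{lem:main}, in either version of the problem the optimum is at most $b$ if and only if $G$ has a $k$-clique. \hfill$\blacksquare$

\begin{remark}
The hard instances for link deletion in \cite{ZZ} have $\bar A=0$. To obtain this form, discard the private inputs of $V\cup P$ and regard the elements of $V\cup P$ as inputs. The proof of Lemma \ref{lem:main} goes through, with ``input link'' read as ``link from a private input of a state in $E$'' and ``state link'' as ``any other link''. By Lemma \ref{lem:test} and Hall's theorem, this also proves that it is NP-hard to find the fewest edges whose removal lowers the matching number of a bipartite graph. That is the $1$-blocker result of \cite{Blockers}.
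\end{remark}

\section{The Actuator Deletion Problem}

\begin{theorem}\label{thm:act}
Problem 3 is strongly NP-hard, even for acyclic systems in which every input has unit cost and actuates exactly one state (a state may have several inputs).
\end{theorem}

\textbf{Proof:} Give every input of $\Sigma$ unit cost. Each input has exactly one link, and zero columns of $B$ do not affect $\operatorname{rank}K$. So removing an input has the same effect as removing its link. By the equivalence of i) and ii) in Lemma \ref{lem:main}, the optimum is at most $b$ if and only if $G$ has a $k$-clique. All costs equal $1$, so the hardness is strong. \hfill$\blacksquare$

\begin{remark}
The hard instances for actuator deletion in \cite{ZZ} have $\bar B=I$ and nonuniform costs. To obtain this form, merge the inputs of each state in $V\cup P$ into one input of cost $b+1$, and give each state in $Q$ a private input of cost $0$. An attack of cost at most $b$ cannot remove the former, and may be assumed to remove all of the latter. What remains is to remove at most $b$ inputs of states in $E$. By the proof of Lemma \ref{lem:main}, this can succeed exactly when $G$ has a $k$-clique. The costs lie in $\{0,1,b+1\}$, so the hardness is again strong.
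\end{remark}

\section{Conclusions}

We have reproved the NP-hardness of link insertion, link deletion and actuator deletion for structural controllability, with all the restrictions stated in \cite{ZZ}. Insertion reduces to the observation that a single-input controllable network with no more links than states is a path. Both deletion results follow from one count on a smallest dilation of one acyclic network, without any prior hardness theorem on blockers or girth. The reductions concern exact optimization only, and they do not determine the best approximation ratios for these problems.

\begin{thebibliography}{99}

\bibitem{Lin} C.-T. Lin, ``Structural controllability,'' \emph{IEEE Trans. Autom. Control}, vol. 19, no. 3, pp. 201--208, 1974.

\bibitem{SP} R. W. Shields and J. B. Pearson, ``Structural controllability of multiinput linear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 21, no. 2, pp. 203--212, 1976.

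\bibitem{PKA} S. Pequito, S. Kar, and A. P. Aguiar, ``A framework for structural input/output and control configuration selection in large-scale systems,'' \emph{IEEE Trans. Autom. Control}, vol. 61, no. 2, pp. 303--318, 2016.

\bibitem{Ols} A. Olshevsky, ``Minimal controllability problems,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 1, no. 3, pp. 249--258, 2014.

\bibitem{ZZ} Y. Zhang and T. Zhou, ``Minimal structural perturbations for network controllability: Complexity analysis,'' arXiv:1803.07928, 2018.

\bibitem{Blockers} R. Zenklusen, B. Ries, C. Picouleau, D. de Werra, M.-C. Costa, and C. Bentz, ``Blockers and transversals,'' \emph{Discrete Math.}, vol. 309, pp. 4306--4314, 2009.

\bibitem{Dourado} M. C. Dourado, D. Meierling, L. D. Penso, D. Rautenbach, F. Protti, and A. R. de Almeida, ``Robust recoverable perfect matchings,'' \emph{Networks}, vol. 66, no. 3, pp. 210--213, 2015.

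\bibitem{Lacroix} M. Lacroix, A. R. Mahjoub, S. Martin, and C. Picouleau, ``On the NP-completeness of the perfect matching free subgraph problem,'' \emph{Theoret. Comput. Sci.}, vol. 423, pp. 25--29, 2012.

\bibitem{McC} S. T. McCormick, ``A combinatorial approach to some sparse matrix problems,'' Ph.D. dissertation, Stanford University, 1983.

\bibitem{ZXL} Y. Zhang, Y. Xia, and K. Liu, ``Observability robustness under sensor failures: Complexities and algorithms,'' arXiv:1812.07745, 2018. Also listed with the subtitle ``A computational perspective.''

\bibitem{Gaspers} S. Gaspers, E. J. Kim, S. Ordyniak, S. Saurabh, and S. Szeider, ``Don't be strict in local search!,'' arXiv:1208.1688, 2012.

\bibitem{Zen} R. Zenklusen, ``Matching interdiction,'' arXiv:0804.3583, 2008.

\bibitem{GJ} M. R. Garey and D. S. Johnson, \emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}. W. H. Freeman, 1979.

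\bibitem{Hall} P. Hall, ``On representatives of subsets,'' \emph{J. London Math. Soc.}, vol. 10, pp. 26--30, 1935.

\end{thebibliography}

\end{document}
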